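# The pathwise mean squared displacement of a tracer in an interacting medium: asymptotic distribution and a transition at lag √n

Claude

*Autonomous unpublished manuscript*

**Abstract.** Error bars for the pathwise (time-averaged) mean squared displacement are usually computed by treating the tracer as a Gaussian process, such as fractional Brownian motion. We determine the asymptotic distribution of this statistic in two families of microscopic models that the Gaussian hypothesis is meant to describe: lattice single files, including the symmetric simple exclusion process, and anharmonic Rouse chains. For a path of length $n$, the statistic at lag $h$ fluctuates as in the Gaussian theory, but around the mean squared displacement of a medium with the wrong density, namely the one the tracer has met along its path. Its relative error is therefore asymptotically the sum of two independent normal terms, of orders $(h/n)^{1/2}$ and $n^{-1/4}$, with explicit covariances. Apart from the harmonic chain and isolated densities, the Gaussian theory is correct if and only if $h/\sqrt n\to\infty$, and its confidence intervals have vanishing coverage when $h=o(\sqrt n)$. The estimator of the diffusion exponent is insensitive to the second term down to lags $n^{1/3+\varepsilon}$. For the exclusion process, no estimator of the diffusivity based on the tracer's path converges faster than $n^{-1/4}$, and the pathwise statistic at lag $\sqrt n$ attains this rate.

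## 1 Introduction

Single particle tracking follows one tagged object through a medium whose other constituents are mostly unseen. The motion $X$ is summarized by its mean squared displacement (MSD), which is fitted to a power law $EX^2(t)\approx\theta t^\alpha$ with diffusivity $\theta$ and diffusion exponent $\alpha$. Given one path $X(1),\dots,X(n)$, the MSD at lag $h$ is estimated by
$$
\overline\mu_2(h)=\frac1{n-h}\sum_{t=1}^{n-h}\big(X(t+h)-X(t)\big)^2. \tag{1.1}
$$

Deng and Barkai (2009) computed the variance of (1.1) for fractional Brownian motion (fBm). Didier and Zhang (2017) found its limiting distribution at growing lags for a class of Gaussian processes with stationary increments. For $\alpha<3/2$, the relative error is asymptotically normal and of order $(h/n)^{1/2}$. Their theorem yields confidence intervals, and it underlies the tests of Zhang et al. (2018), in which excess scatter between paths is evidence of a heterogeneous fluid.

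Gaussianity, however, is a coarse-grained description. Two standard microscopic sources of fractional subdiffusion are particles in a channel too narrow for overtaking (Harris 1965, Arratia 1983) and monomers in a polymer chain. Both have $\alpha=1/2$, and both are commonly replaced by a Gaussian model (Lizana et al. 2010). For the exclusion process, convergence of the rescaled tracer to fBm is a theorem of Peligrad and Sethuraman (2008). Such a theorem concerns a bounded number of windows of length $h$. The statistic (1.1) averages $n/h\to\infty$ of them, so it can detect weak correlations that vanish in the scaling limit. This leaves open whether the Gaussian error bars apply to the systems that motivate them.

We answer this question over the whole range $1\le h=o(n)$. Let $V_u(h)$ be the MSD when the mean gap between neighboring particles is $u$, and let $\widehat u_n$ be the time average of the gap in front of the tracer. Our main result (Theorem 3.1) says that
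$$
\overline\mu_2(h)\approx V_{\widehat u_n}(h)\Big(1+\sqrt{h/n}\;Z\Big),\qquad \widehat u_n\approx u+n^{-1/4}\varsigma N. \tag{1.2}
$$
Here $Z$ has the law predicted by fBm, $N$ is an independent standard normal variable, and $\varsigma$ is explicit. The relative variance of (1.1), which physicists call the ergodicity breaking parameter, thus has two terms. For the exclusion process at density $\rho$, as $h\to\infty$ and $h/n\to0$,
$$
\frac{\operatorname{Var}\overline\mu_2(h)}{(E\overline\mu_2(h))^2}\sim(\log2)\,\frac hn+\frac{4\sqrt{2/\pi}}{3\rho(1-\rho)}\,\frac1{\sqrt n}. \tag{1.3}
$$
The first term is that of fBm. The second dominates at all lags $h\ll\sqrt n$, although the medium is homogeneous and in equilibrium. Theorem 3.2 shows that its order cannot be improved by any other use of the tracer's path.

The closest earlier work is as follows.

- For single files, Leibovich and Barkai (2013) computed the mean of (1.1). Krapivsky et al. (2015) and Sadhu and Derrida (2015) studied multi-time statistics of the tracer by large deviation methods.
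- Uneyama et al. (2015) showed that a slowly fluctuating diffusivity inflates the variance of (1.1). In their models the fluctuating diffusivity is prescribed. Here it is produced by a conservation law.
- The order $n^{-1/4}$ is known for time averages of a *fixed* local function of a one-dimensional conservative system. See Kipnis (1987), Quastel et al. (2002) and Gonçalves and Jara (2013), and see Gu et al. (2026) for recent work on non-gradient dynamics. The second relation in (1.2) and our statement for fixed lags belong to this circle of results.

These results do not cover a squared displacement over a growing lag. That quantity depends on a growing number of particles, and its own fluctuations compete with those of the density. We adapt the multiscale method of Gonçalves and Jara (2013) and Gonçalves et al. (2015), keeping track of the size of the support. Applied directly, the method gives an error at least as large as the term $\sqrt{h/n}\,Z$. We therefore first subtract an explicit quadratic martingale, which has zero conditional mean and carries that term, and apply the method to what remains.

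Section 2 introduces the models and gives sharp estimates of their MSD. Section 3 contains the limit theorems and their statistical consequences, and Section 4 concludes. The proofs are in the Appendix.

## 2 Preliminaries and assumptions

The letters $C,c$ denote positive constants whose values may vary. They may depend on the model and on fixed parameters, never on $n$ or $h$, and they are locally uniform in $u$.

Consider particles at positions $X_x(t)$, labeled by $x\in\mathbb Z$. The tracer's displacement is $X(t)=X_0(t)-X_0(0)$.

**Assumption (A1).** The dynamics is of one of the following two types.

**(SF)** *Lattice single file.* The positions are integers, and the gaps are $\eta_x=X_x-X_{x-1}-1\ge0$. Particle $x$ steps right at rate $g(\eta_{x+1})$ and left at rate $g(\eta_x)$. The function $g$ is nondecreasing and Lipschitz, with $g(0)=0<g(1)$. The gaps then form a symmetric zero-range process (Andjel 1982). We assume that, for each $K$, this process on an interval of $\ell$ sites with total mass at most $K\ell$ has spectral gap at least $c_K\ell^{-2}$.

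**(RC)** *Rouse chain.* The positions are real, $\eta_x=X_x-X_{x-1}$, and
$$
dX_x=\big(g(\eta_{x+1})-g(\eta_x)\big)dt+\sqrt2\,dB_x
$$
for independent Brownian motions $B_x$. Here $g=U'$, where $U\in C^2(\mathbb R)$ and $0<\inf U''\le\sup U''<\infty$.

In both cases the gaps are in equilibrium under the reversible product measure $\nu_u$. Its marginal is proportional to $e^{\lambda k}/(g(1)\cdots g(k))$ in case (SF), and to $e^{\lambda a-U(a)}da$ in case (RC). The parameter $\lambda$ is chosen so that $E\eta_x=u$, with $u>0$ and $u\in\mathbb R$, respectively.

Under (A1), $X$ has stationary increments. With primes denoting derivatives in $u$, put
$$
\Phi=Eg(\eta_0),\qquad \chi=\operatorname{Var}\eta_0,\qquad D=\Phi',\qquad \sigma=D\chi.
$$
Since $\lambda'=1/\chi$, we have $\sigma=\operatorname{Cov}(g(\eta_0),\eta_0)$. This equals $\Phi$ in case (SF) and $1$ in case (RC). Our results involve the constants
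$$
\theta=2\sqrt{\frac{\sigma\chi}{\pi}},\qquad \varsigma=\Big(\frac{4\chi}{3\sqrt{\pi D}}\Big)^{1/2},\qquad \kappa=\varsigma\,\frac{\theta'}{\theta}. \tag{2.1}
$$

**Example 2.1.** The rate $g(k)=\frac12 1_{\{k\ge1\}}$ gives the symmetric simple exclusion process at density $\rho=1/(1+u)$. The spectral gap bound is due to Morris (2006); see also Gonçalves et al. (2015). Here $\chi=(1-\rho)/\rho^2$ and $D=\rho^2/2$, so
$$
\theta=\sqrt{\frac2\pi}\,\frac{1-\rho}{\rho},\qquad \kappa^2=\frac{4\sqrt{2/\pi}}{3\rho(1-\rho)}.
$$
The spectral gap bound also holds whenever $\inf_k\{g(k+k_0)-g(k)\}>0$ for some $k_0$ (Landim et al. 1996).

Fix positive integers $w_1<\dots<w_m$ and consider the lags $h_k=w_kh$, where $h=h(n)\in\mathbb N$.

**Assumption (A2).** $h/n\to0$, and $h\ge(\log n)^{40}$ for large $n$.

The exponent 40 is not optimized. Corollary 3.1 does not need this lower bound.

Write $V_u(h)=EX^2(h)$ and $V_u'(h)=\partial_uV_u(h)$. The leading term in part (i) below is classical (Arratia 1983, Kollmann 2003). We need the bounded remainder in order to differentiate in $u$.

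**Proposition 2.1.** *Under (A1), the following hold for all $h\in\mathbb N$ and $\varepsilon>0$.*

*(i) $|V_u(h)-\theta\sqrt h|\le C$.*

*(ii) The map $u\mapsto V_u(h)$ is smooth, and*
$$
|V_u'(h)-\theta'\sqrt h|\le Ch^{1/4+\varepsilon},\qquad |V_u''(h)|\le Ch^{1/2+\varepsilon}.
$$

## 3 The asymptotic distribution of MSD-based estimators in interacting media

Let $\widehat u_n=n^{-1}\sum_{t=1}^n\eta_1(t)$, and define
$$
Z_{n,k}=\sqrt{\frac nh}\;\frac{\overline\mu_2(h_k)-V_u(h_k)-V_u'(h_k)(\widehat u_n-u)}{V_u(h_k)},\qquad N_n=\frac{n^{1/4}(\widehat u_n-u)}{\varsigma}.
$$
The covariance between increments of lengths $w_k$ and $w_l$ of a standard fBm with $\alpha=1/2$ is
$$
\Gamma_{kl}(y)=\tfrac12\big(|y+w_k|^{1/2}+|y-w_l|^{1/2}-|y+w_k-w_l|^{1/2}-|y|^{1/2}\big).
$$
The Gaussian theory assigns to the normalized relative errors the covariance matrix
$$
\Sigma_{kl}=\frac{2}{\sqrt{w_kw_l}}\int_{\mathbb R}\Gamma_{kl}(y)^2dy=\frac1{\sqrt{w_kw_l}}\int_0^\infty\frac{(1-\cos w_kx)(1-\cos w_lx)}{x^3}\,dx. \tag{3.1}
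$$
The second expression follows from Plancherel's theorem and gives $\Sigma_{kk}=w_k\log2$. From now on, $\mathbf Z\sim\mathcal N(0,\Sigma)$ and $N\sim\mathcal N(0,1)$ are independent.

**Theorem 3.1.** *Under (A1) and (A2),*
$$
(Z_{n,1},\dots,Z_{n,m},N_n)\xrightarrow{d}(\mathbf Z,N),
$$
*and all second moments converge. Moreover,*
$$
\sqrt{\frac nh}\Big(\frac{\overline\mu_2(h_k)}{V_{\widehat u_n}(h_k)}-1\Big)=Z_{n,k}+o_P(1),\qquad k=1,\dots,m. \tag{3.2}
$$

An observer of the tracer alone does not see $\widehat u_n$. The relevant object is then the vector of relative errors
$$
\mathbf e_n=\big(\overline\mu_2(h_k)/V_u(h_k)-1\big)_{k=1,\dots,m}.
$$
Let $\mathbf 1=(1,\dots,1)^T$.

**Corollary 3.1.** *Assume (A1), $h\to\infty$ and $h/n\to0$.*

*(i) If $h/\sqrt n\to0$, then $n^{1/4}\mathbf e_n\xrightarrow{d}\kappa N\mathbf 1$.*

*(ii) If $h/\sqrt n\to a\in(0,\infty)$, then $n^{1/4}\mathbf e_n\xrightarrow{d}\sqrt a\,\mathbf Z+\kappa N\mathbf 1$.*

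*(iii) If $h/\sqrt n\to\infty$, then $\sqrt{n/h}\;\mathbf e_n\xrightarrow{d}\mathbf Z$.*

*Whatever the behavior of $h/\sqrt n$,*
$$
\operatorname{Cov}(\mathbf e_n)=\frac hn\,\Sigma+\frac{\kappa^2}{\sqrt n}\,\mathbf 1\mathbf 1^T+o\Big(\frac hn+\frac1{\sqrt n}\Big). \tag{3.3}
$$
*If instead $h$ is fixed, then $n^{1/4}\mathbf e_n\xrightarrow{d}\varsigma N\,\big(V_u'(h_k)/V_u(h_k)\big)_k$.*

**Remark 3.1.** The constant $\kappa$ is generically nonzero. The function $\theta$ is real analytic in $u$. In case (SF) it tends to zero as $u\to0$, so it is not constant. In case (RC) it is constant only if $\chi$ is, which forces $U$ to be quadratic. Thus $\kappa$ vanishes only at isolated values of $u$, unless the model is the harmonic chain.

One such value is $u=0$ for a chain with even $U$, that is, a symmetric chain without tension. There $V_0'(h)=0$ by symmetry, and Theorem 3.1 gives the Gaussian law at every lag allowed by (A2).

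**Remark 3.2.** Let $\kappa\neq0$, $h\to\infty$ and $h/n\to0$, and let $z$ be a normal quantile. The Gaussian theory gives the interval $\overline\mu_2(h)\big(1\pm z\sqrt{(\log 2)h/n}\big)$ for $V_u(h)$. By Corollary 3.1, it has the nominal asymptotic coverage if and only if $h/\sqrt n\to\infty$. Its coverage tends to zero if $h=o(\sqrt n)$. By passing to subsequences, one sees that
$$
\overline\mu_2(h)\Big(1\pm z\sqrt{(\log2)\,h/n+\kappa^2/\sqrt n}\Big)
$$
has the nominal asymptotic coverage along every such sequence of lags. A consistent estimator may be substituted for $\kappa$. For exclusion at density $1/2$, the two terms under the root are equal at $h\approx6.1\sqrt n$.

The new term is, to first order, a factor common to all lags. It should therefore shift the log-log plot of the MSD without tilting it. For $m\ge2$, the least squares slope of this plot is $\widehat\alpha_n=\sum_kd_k\log\overline\mu_2(h_k)$. The weights $d_k$ depend only on the $w_k$, and satisfy $\sum d_k=0$ and $\sum d_k\log w_k=1$. Put $\alpha_h=\sum_kd_k\log V_u(h_k)$.

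**Corollary 3.2.** *Assume (A1) and $n^{1/3+\varepsilon}\le h=o(n)$ for some $\varepsilon>0$. Then $\alpha_h=\frac12+O(h^{-1/2})$ and*
$$
\sqrt{n/h}\;(\widehat\alpha_n-\alpha_h)\xrightarrow{d}\mathcal N(0,\mathbf d^T\Sigma\,\mathbf d).
$$
*If $h/\sqrt n\to\infty$, then $\alpha_h$ can be replaced by $1/2$.*

Between $n^{1/3+\varepsilon}$ and $\sqrt n$, then, the Gaussian theory correctly describes the fluctuations of the slope, but generically not those of the height. The next result shows that the error in the height is unavoidable, even if the model is known up to one parameter and the path is observed continuously.

**Theorem 3.2.** *(i) Under (A1), if $h=\lfloor\sqrt n\rfloor$, then $E\big(\overline\mu_2(h)/\sqrt h-\theta\big)^2=O(n^{-1/2})$.*

*(ii) In Example 2.1, write $\theta_\rho$ and $P_\rho$ for the diffusivity and the law at density $\rho$. For each $\rho\in(0,1)$ there are $a,c>0$ with the following property. For all large $n$, every estimator $\widetilde\theta_n$ based on $\{X(t)\}_{0\le t\le n}$ satisfies*
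$$
\max_{\rho_1\in\{\rho,\ \rho+an^{-1/4}\}}P_{\rho_1}\big(|\widetilde\theta_n-\theta_{\rho_1}|\ge cn^{-1/4}\big)\ge\tfrac14.
$$

## 4 Conclusion

In single files and anharmonic chains, the distribution of the pathwise MSD is not determined by the Gaussian approximation of the tracer. The conserved density adds an independent error of order $n^{-1/4}$, common to all large lags. The Gaussian theory holds above lag $\sqrt n$ and generically fails below it. At short lags, scatter in excess of the Gaussian prediction is therefore not by itself evidence of heterogeneity.

Our results concern infinite systems in equilibrium, for which $\alpha=1/2$. The threshold $\sqrt n$ in Corollary 3.1 is sharp. We do not claim that the exponent $1/3$ in Corollary 3.2 is sharp.

## A Proofs for Section 2

We first set the notation for the whole Appendix. The auxiliary statements used here are collected in Appendix C.

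Extend the stationary gap process to $t\in\mathbb R$. Denote its semigroup by $P_t$, its generator by $\mathcal L$, and the history of gaps and displacements up to time $t$ by $\mathcal F_t$. We write $\|\cdot\|_p$ for $L^p$ norms of random variables. For sequences, $|\cdot|_q$ is the $\ell^q$ norm, $|\cdot|=|\cdot|_2$, and $\langle\cdot,\cdot\rangle$ is the usual pairing. Let $\nabla b(x)=b(x)-b(x-1)$, and let $\Delta$ be the discrete Laplacian. Put
$$
\psi_x=g(\eta_x)-\Phi-D(\eta_x-u),\qquad \eta[b]=\sum_xb(x)(\eta_x-u),\qquad \psi[b]=\sum_xb(x)\psi_x.
$$
By the choice of $D$, $\psi_x$ is orthogonal to constants and to every $\eta_y$.

Let $p_r=e^{rD\Delta}\delta_0$ for $r\ge0$, and $p_r=0$ for $r<0$. We use the standard estimates
$$
|\nabla^ip_r|_q\le C(1+r)^{-(i+1-1/q)/2}\quad(r\ge0),\qquad p_r(0)=(4\pi Dr)^{-1/2}+O(r^{-3/2})\quad(r\to\infty). \tag{A.1}
$$
Since $\partial_rp_r=D\Delta p_r$, a time derivative counts as two gradients. The function
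$$
W(t)=2\sigma\int_0^{|t|}p_s(0)\,ds
$$
therefore satisfies $W(t)=\theta|t|^{1/2}+O(1)$ and $|W''(t)|\le C|t|^{-3/2}$ for $t\ne0$.

In both models, $dX_x=(g(\eta_{x+1})-g(\eta_x))dt+dM_x$ for orthogonal martingales $M_x$. The rate of the predictable quadratic variation of $M_x$ is $g(\eta_x)+g(\eta_{x+1})$ in case (SF) and $2$ in case (RC). Its mean is $2\sigma$.

Define $\zeta_0=X$ and $\zeta_x-\zeta_{x-1}=\eta_x-u$. Then $d\zeta_x=(D\Delta\zeta_x+\psi_{x+1}-\psi_x)dt+dM_x$. Variation of constants gives, for $a\le t$,
$$
X(t)=\langle p_{t-a},\zeta(a)\rangle+\int_a^t\langle p_{t-s},dM(s)\rangle-\int_a^t\psi[\nabla p_{t-s}](s)\,ds. \tag{A.2}
$$
The same formula with $-\nabla p$ in place of $p$ represents $\eta_1(t)-u$.

For $f\in L^2(\nu_u)$, define the seminorm
$$
[f]_\tau^2=\int_0^\tau E[fP_sf]\,ds\le\tau\|f\|_2^2.
$$
By reversibility, $P_s$ is positive semidefinite and $E[fP_sf]$ is nonincreasing in $s$. In particular, $2E[fP_s\tilde f]\le E[fP_sf]+E[\tilde fP_s\tilde f]$. Expanding the squares gives, for an interval $J$ of length at most $\tau$ and an integer $n'\le n$,
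$$
\Big\|\int_Jf_s(\eta(s))\,ds\Big\|_2^2\le2\int_J[f_s]_\tau^2\,ds,\qquad
\Big\|\sum_{t=1}^{n'}f(\eta(t))\Big\|_2^2\le n\|f\|_2^2+2n[f]_n^2. \tag{A.3}
$$
These are elementary forms of the bound of Kipnis and Varadhan (1986).

**Proof of Proposition 2.1.** (i) Define bounded operators on $\ell^2(\mathbb Z)$ by
$$
\langle a,\mathsf S_tb\rangle=E\big[\eta[a]P_t\eta[b]\big],\quad \langle a,\mathsf C_tb\rangle=E\big[\psi[a]P_t\eta[b]\big],\quad \langle a,\mathsf K_tb\rangle=E\big[\psi[a]P_t\psi[b]\big].
$$
They commute with translations, and hence with $\Delta$. We have $\mathsf S_0=\chi$, $\mathsf C_0=0$ and $\mathcal L\eta[b]=D\eta[\Delta b]+\psi[\Delta b]$. By reversibility,
$$
\partial_t\mathsf S_t=\Delta(D\mathsf S_t+\mathsf C_t),\qquad \partial_t\mathsf C_t=\Delta(D\mathsf C_t+\mathsf K_t).
$$
Solving these equations gives
$$
\mathsf S_t=\chi e^{tD\Delta}+\int_0^t(t-s)\Delta^2e^{(t-s)D\Delta}\mathsf K_s\,ds.
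$$

Let $\mathsf R_t$ be the covariance operator of the displacements $J_x=X_x(t)-X_x(0)$. It is translation invariant, and it is bounded by the semimartingale decomposition of $X_x$. Since $J_x-J_{x-1}=\eta_x(t)-\eta_x(0)$, we have $-\Delta\mathsf R_t=2(\chi-\mathsf S_t)$. As $\Delta$ is injective on $\ell^2$,
$$
\mathsf R_t=2\sigma\int_0^te^{sD\Delta}ds+2\int_0^t(t-s)\Delta e^{(t-s)D\Delta}\mathsf K_s\,ds.
$$
The $(0,0)$ entry of this identity reads
$$
W(t)-V_u(t)=2\int_0^t(t-s)\big\langle\nabla p_{(t-s)/2},\mathsf K_s\nabla p_{(t-s)/2}\big\rangle\,ds.
$$
By monotonicity in $s$ and Lemma C.3(iii), $0\le\langle b,\mathsf K_sb\rangle\le Cs^{-1/2}|b|^2$; for $s\le2$ this is trivial. Hence (A.1) gives
$$
0\le W(t)-V_u(t)\le C\int_0^t(t-s)^{-1/2}s^{-1/2}ds\le C.
$$

(ii) Apply Lemma C.4 with $a=0$ and $L=\lceil\sqrt h\,(1+\log^2h)\rceil$. Together with Lemma C.1, it gives $\|F_L\|_2\le C\sqrt h$ and then
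$$
|\partial_u^kV_u(h)|\le C_kh^{1/2+k/4}(1+\log h)^k,\qquad k\ge1.
$$
The function $f(u)=V_u(h)-\theta(u)\sqrt h$ obeys the same bounds, and $|f|\le C$ by (i). On an interval of length $\delta$, the Landau–Kolmogorov inequality states that
$$
\sup|f^{(i)}|\le C_k\delta^{-i}\big(\sup|f|+\delta^k\sup|f^{(k)}|\big),\qquad i<k.
$$
Take $\delta=ch^{-1/4-\varepsilon/2}$ and $k>2+1/\varepsilon$. The bracket is bounded, and the cases $i=1,2$ give the claim. $\square$

## B Proofs for Section 3

**Proof of Theorem 3.1.** Let $\varphi^k$, $T_k$ and $Q_t^k$ be the objects in (C.3) for the lag $h_k$. Replacing the average of $\eta_1(t)$ over $t\le n-h_k$ by $\widehat u_n$ costs $O(h/n)$ in $L^2$. So Propositions 2.1 and C.2 give, for any $h=o(n)$,
$$
\Big\|Z_{n,k}-\frac{\sqrt{n/h}}{(n-h_k)V_u(h_k)}\sum_{t=1}^{n-h_k}Q_t^k\Big\|_2\le Ch^{-1/13}\log^3n+C\sqrt{h/n}. \tag{B.1}
$$
Under (A2), this tends to zero, and the coefficient of the sum is asymptotic to $(\theta\sqrt{w_k}\,h\sqrt n)^{-1}$.

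Fix reals $a_0,\dots,a_m$, and take $b_j$ from Proposition C.1. By the Cramér–Wold device, it suffices to show that
$$
a_0n^{-3/4}\sum_j\langle b_j,\xi_j\rangle+\frac1{h\sqrt n}\sum_{k=1}^ma_k\sum_{t=1}^{n-h_k}Q_t^k \tag{B.2}
$$
converges in law, along with its second moment, to a centered normal variable with variance
$$
a_0^2\varsigma^2+2\theta^2\sum_{k,l=1}^ma_ka_l\int\Gamma_{kl}^2. \tag{B.3}
$$

Define $v_t^k\in\ell^2(\mathbb Z^2)$ by $v_t^k(j,\cdot)=\varphi^k_{t-j}1_{\{t-j<T_k\}}$, and set
$$
\widetilde A=\frac2{h\sqrt n}\sum_ka_k\sum_{t=1}^{n-h_k}v_t^k\otimes v_t^k.
$$
Let $A$ consist of the blocks $\widetilde A_{ji}$ with $i<j$, and let $\beta_j=a_0n^{-3/4}b_j$. Then (B.2) has the form treated in Lemma C.5. The conditions on $\beta$ hold by Proposition C.1.

*Negligibility conditions on $A$.* For $r\in\mathbb Z$, put
$$
\omega_0(r)=\max_k\sup_{r\le s<r+1}|\varphi_s^k|,\qquad \omega_1(r)=\max_k|\nabla\varphi_r^k|.
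$$
As in (C.4), $|\omega_0|_1\le Ch^{3/4}$, $|\omega_0|\le Ch^{1/4}$ and $|\omega_1|_1\le Ch^{1/4}$. The matrix $\Omega=(\omega_0(t-j))_{1\le t\le n,\,j\in\mathbb Z}$ therefore has operator norm at most $Ch^{3/4}$ and Hilbert–Schmidt norm at most $C\sqrt n\,h^{1/4}$. Its columns have norm at most $Ch^{1/4}$. Since
$$
\|\widetilde A_{ji}\|_{HS}\le C(h\sqrt n)^{-1}(\Omega^*\Omega)_{ji},
$$
we obtain
$$
\|A\|_{op}\le C\sqrt{\frac hn},\qquad \|A\|_{HS}\le C,\qquad \sup_j\sum_i\|\widetilde A_{ji}\|_{HS}^2\le\frac Cn,\qquad \sum_j\|\widetilde A_{jj}\|_{HS}^2\le\frac Ch. \tag{B.4}
$$
Replacing $\omega_0$ by $\omega_1$ in one factor gives $\|\nabla A\|_{HS}+\|\nabla A^*\|_{HS}\le Ch^{-1/2}$. As $\widetilde A$ is symmetric, (C.2) follows.

*The variance.* Put $\gamma_{kl}(t-t')=2\sigma\langle v_t^k,v_{t'}^l\rangle$. By (B.4),
$$
4\sigma^2\|A\|_{HS}^2=2\sigma^2\|\widetilde A\|_{HS}^2+o(1)=\frac2{h^2n}\sum_{k,l}a_ka_l\sum_{t,t'}\gamma_{kl}(t-t')^2+o(1).
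$$
The identity $\langle p_r,p_s\rangle=p_{r+s}(0)$, valid for $r,s\ge0$, gives $2\sigma\int_{\mathbb R}|p_{r+t}-p_r|^2dr=W(t)$. By polarization,
$$
\gamma^*_{kl}(z):=2\sigma\int_{\mathbb R}\langle\varphi^k_{z+r},\varphi^l_r\rangle\,dr=\tfrac12\big(W(z+h_k)+W(z-h_l)-W(z+h_k-h_l)-W(z)\big).
$$

To compare $\gamma_{kl}$ with $\gamma_{kl}^*$, let
$$
\omega_2(r)=\max_k\sup_{r\le s<r+1}\big|\varphi_s^k-\varphi_r^k1_{\{r<T_k\}}\big|.
$$
By (A.1), $|\omega_2|_1\le C(1+hT_1^{-1/4})\le Ch^{2/3}$. Young's inequality then shows that $\gamma_{kl}-\gamma^*_{kl}$ has $\ell^2(\mathbb Z)$ norm at most $C|\omega_2|_1|\omega_0|=o(h)$.

By the properties of $W$, the function $h^{-1/2}\gamma^*_{kl}(\lfloor hy\rfloor)$ converges to $\theta\Gamma_{kl}(y)$ and is bounded by $C(1+|y|)^{-3/2}$. The number of pairs with $t-t'=\lfloor hy\rfloor$ is at most $n$ and is asymptotic to $n$. By dominated convergence, $4\sigma^2\|A\|_{HS}^2$ tends to the second term of (B.3). Lemma C.5 now gives the first assertion.

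Finally, $\widehat u_n-u=O_P(n^{-1/4})$, so Proposition 2.1(ii) yields
$$
V_{\widehat u_n}(h_k)=V_u(h_k)+V_u'(h_k)(\widehat u_n-u)+O_P(h^{1/2+\varepsilon}n^{-1/2}).
$$
For $\varepsilon<1/2$ the remainder is $o_P(h/\sqrt n)$. Also $V_{\widehat u_n}(h_k)/V_u(h_k)\to1$ in probability. This proves (3.2). $\square$

**Proof of Corollary 3.1.** By definition,
$$
e_{n,k}=\sqrt{h/n}\;Z_{n,k}+n^{-1/4}\varsigma\,\frac{V_u'(h_k)}{V_u(h_k)}\,N_n. \tag{B.5}
$$
If $h\to\infty$, then $V_u'(h_k)/V_u(h_k)\to\theta'/\theta$ by Proposition 2.1. Along those $n$ for which $h\ge n^{1/4}$, all claims follow from Theorem 3.1.

Along the remaining $n$, note that (B.1) and (B.4) require no lower bound on $h$. With two applications of Lemma C.1, they give $\|Z_{n,k}\|_2\le C\log^3n$. The first term of (B.5) is then $o(n^{-1/4})$ in $L^2$. The variable $N_n$ does not depend on $h$, so it still converges to $N$ with its second moment. This also covers fixed $h$. $\square$

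**Proof of Corollary 3.2.** By (3.3), $\log(1+e_{n,k})-e_{n,k}=O_P(h/n+n^{-1/2})=o_P(\sqrt{h/n})$. Proposition 2.1 gives $V_u'(h_k)/V_u(h_k)=\theta'/\theta+O(h^{-1/4+\delta})$ for each $\delta>0$. Since $\sum d_k=0$, (B.5) implies
$$
\sqrt{n/h}\;(\widehat\alpha_n-\alpha_h)=\sum_kd_kZ_{n,k}+O_P(n^{1/4}h^{-3/4+\delta})+o_P(1).
$$
The middle term vanishes if $\delta$ is small, and Theorem 3.1 applies. The statements about $\alpha_h$ follow from Proposition 2.1(i). $\square$

**Proof of Theorem 3.2.** Part (i) follows from (3.3) and Proposition 2.1(i).

For (ii), use the stirring construction. Initially the origin is occupied, and the other sites carry independent Bernoulli$(\rho)$ occupation variables. Each bond has a Poisson clock of rate $1/2$, at whose rings the variables at its endpoints are exchanged. When a bond adjacent to the tracer rings, the tracer crosses it exactly if the other endpoint was empty.

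Given the clocks, the tracer's path can thus be computed by reading initial variables one at a time, as they are needed. Let $K$ be the number of distinct variables read by time $n$. The law of the clocks does not depend on $\rho$, and each new variable is independent of the clocks and of the earlier readings. By the chain rule and the data processing inequality, the relative entropy between the path laws at $\rho$ and at a nearby $\rho_1$ is at most $C(\rho-\rho_1)^2E_\rho K$.

Let $X^*=\sup_{t\le n}|X(t)|$. The tracer jumps at rate at most one, so Lemma C.1 with $p=8$ gives
$$
EX^*\le\Big(\sum_{t=1}^nEX^8(t)\Big)^{1/8}+Cn^{1/8}\le Cn^{3/8}.
$$
The variable initially at $y$ is carried by a simple random walk. It is read only if $|y|\le2(X^*+1)$, or if this walk moves a distance $|y|/2$ by time $n$. Summing over $y$ and using Doob's inequality gives $E_\rho K\le C\sqrt n$.

Take $\rho_1=\rho+an^{-1/4}$ with $a$ small. By Pinsker's inequality, the two path laws are at total variation distance at most $1/2$. On the other hand, $|\theta_\rho-\theta_{\rho_1}|\ge2cn^{-1/4}$ for some $c>0$. The two error probabilities therefore add up to at least $1/2$. $\square$

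## C Auxiliary results

Lemmas C.1–C.5 are proved in Appendix D, independently of the propositions and theorems of the paper.

For $j\in\mathbb Z$, let $\xi_j(x)=M_x(j)-M_x(j-1)$ and $c_j(x)=E[\xi_j(x)^2\mid\mathcal F_{j-1}]$. Given $\mathcal F_{j-1}$, the variables $\xi_j(x)$, $x\in\mathbb Z$, are centered and uncorrelated. Since $\nu_u$ is a product measure, Jensen's inequality gives
$$
\Big\|\sum_xb(x)\big(c_j(x)-2\sigma\big)\Big\|_2\le C|b|. \tag{C.1}
$$
Put $\Lambda_\ell=\{-\ell+1,\dots,\ell\}$, $S_\ell=\sum_{x\in\Lambda_\ell}\eta_x$ and $\overline\eta_\ell=S_\ell/(2\ell)$.

**Lemma C.1.** *Let $p\ge2$. If each $H_j(x)$ is $\mathcal F_{j-1}$-measurable, then*
$$
\Big\|\sum_j\langle H_j,\xi_j\rangle\Big\|_p^2\le C\sum_{j,x}\|H_j(x)\|_{2p}^2.
$$
*Moreover, $\|X(t)\|_p\le Ct^{1/4}$ for $t\in\mathbb N$.*

**Lemma C.2.** *Let $f\in L^2(\nu_u)$ depend only on the gaps in $\Lambda_L$, and be orthogonal to $1$ and $S_L$. Then, for $\ell\ge L$,*
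$$
\|E[f\mid S_\ell]\|_2\le C(L/\ell)\|f\|_2.
$$

**Lemma C.3.** *Let $\tau\ge2$, and let $L\ge\log^2\tau$ be an integer.*

*(i) For $f$ as in Lemma C.2, $[f]_\tau\le CL(\log\tau)\|f\|_2+C\tau^{-10}\|f\|_4$.*

*(ii) $[\eta_1-\overline\eta_L]_\tau\le C(\sqrt L+\log^2\tau)$.*

*(iii) $\big[\psi[b]\big]_\tau\le C\min\{\tau^{1/4}|b|,\ |b|_1\log^3\tau\}$.*

**Lemma C.4.** *Let $a\ge0$ and $h\ge1$ be integers, and put $t=a+h$. For the dynamics started from $\eta$, define*
$$
F(\eta)=E_\eta\big(X(a+h)-X(a)\big)^2,\qquad F_L(\eta)=F(\eta1_{\Lambda_L}).
$$
*Then $u\mapsto V_u(h)$ is smooth, and for $L\ge\sqrt t$ and $i\ge0$,*
$$
\|F-F_L\|_4\le Cte^{-cL/\sqrt t},\qquad |\partial_u^iEF_L|\le C_iL^{i/2}\|F_L\|_2,
$$
$$
\big|\partial_u^i\big(V_u(h)-EF_L\big)\big|\le C_it^{1+i/4}e^{-cL/\sqrt t}.
$$

In the next lemma, vectors in $\ell^2(\mathbb Z^2)$ are indexed by a time $j$ and a site $x$, and $\nabla$ acts on $x$. Vectors and operators are split into blocks according to time.

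**Lemma C.5.** *For each $n$, let $\beta$ be a deterministic vector and $A$ a deterministic Hilbert–Schmidt operator. Assume that only finitely many blocks are nonzero, and that $A_{ji}=0$ unless $i<j$. Suppose that $2\sigma|\beta|^2+4\sigma^2\|A\|_{HS}^2\to s^2<\infty$ and*
$$
\|A\|_{op}+|\nabla\beta|+\|\nabla A\|_{HS}+\|\nabla A^*\|_{HS}+\sup_j\Big\{|\beta_j|^2+\sum_i\big(\|A_{ji}\|_{HS}^2+\|A_{ij}\|_{HS}^2\big)\Big\}\to0. \tag{C.2}
$$
*Then $\sum_j\langle\beta_j+\sum_iA_{ji}\xi_i,\xi_j\rangle$ converges in law to $\mathcal N(0,s^2)$, and its second moment converges to $s^2$.*

The first proposition approximates the time average of the gap by a martingale.

**Proposition C.1.** *For each $n$ there are deterministic $b_j\in\ell^2(\mathbb Z)$, finitely many of them nonzero, such that*
$$
\Big\|\sum_{t=1}^n(\eta_1(t)-u)-\sum_j\langle b_j,\xi_j\rangle\Big\|_2=o(n^{3/4}),
$$
$$
2\sigma\sum_j|b_j|^2\sim\varsigma^2n^{3/2},\qquad \sum_j|\nabla b_j|^2+\sup_j|b_j|^2=o(n^{3/2}).
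$$
*In particular, $\|\sum_{t=1}^n(\eta_1(t)-u)\|_2\le Cn^{3/4}$.*

*Proof.* Let $n_1=\lceil n^{5/4}\rceil$. Put $b(s)=-\sum_{t=1}^n\nabla p_{t-s}$ for $-n_1<s\le n$, and $b(s)=0$ otherwise. Let $b_j=b(j)$. By (A.1),
$$
|b(s)|\le Cn^{1/4},\qquad |\nabla b(s)|\le C,\qquad |\nabla b(s)|_1\le C\log n,\qquad |b(s)-b_{\lceil s\rceil}|\le C.
$$
The first two bounds give the required estimate of $\sum_j|\nabla b_j|^2+\sup_j|b_j|^2$.

Sum the version of (A.2) for $\eta_1(t)-u$ over $t$, with $a=-n_1$. The initial term has $L^2$ norm at most $Cn\,n_1^{-1/4}$. By (A.3) and Lemma C.3(iii), the $\psi$ term has norm at most $Cn_1^{1/2}\log^4n$. Replacing $b(s)$ by $b_{\lceil s\rceil}$ in the stochastic integral costs at most $Cn_1^{1/2}$. All three quantities are $o(n^{3/4})$.

Finally, $2\sigma\langle\nabla p_r,\nabla p_{r'}\rangle=-2\chi\,\partial_rp_{r+r'}(0)$ for $r,r'>0$. Hence
$$
2\sigma\int|b(s)|^2ds=\chi\sum_{t,t'=1}^n\big(p_{|t-t'|}(0)-p_{t+t'+2n_1}(0)\big)\sim\frac{\chi}{\sqrt{4\pi D}}\cdot\frac83\,n^{3/2}=\varsigma^2n^{3/2}.\qquad\square
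$$

We turn to the main estimate. For a lag $h$, let $Y_t=X(t+h)-X(t)$ and
$$
T=\lceil h^{4/3}\rceil,\qquad \varphi_r=p_{r+h}-p_r,\qquad Q_t=2\sum_{t-T<i<j\le t+h}\langle\varphi_{t-i},\xi_i\rangle\langle\varphi_{t-j},\xi_j\rangle. \tag{C.3}
$$
For $r\le h$, apply (A.1) to the two terms of $\varphi_r$ separately. For $r>h$, use $\varphi_r=D\int_r^{r+h}\Delta p_s\,ds$. Summing over $r\in\mathbb Z$, we get
$$
\sum|\varphi_r|\le Ch^{3/4},\quad \sum|\varphi_r|^2\le Ch^{1/2},\quad \sum\big(|\nabla\varphi_r|+|\varphi_r|_4^2\big)\le Ch^{1/4},\quad \sum|\varphi_r|^4\le C\log(2h). \tag{C.4}
$$

**Proposition C.2.** *For all integers $n\ge3$ and $1\le h,n'\le n$,*
$$
\Big\|\sum_{t=1}^{n'}\Big\{Y_t^2-V_u(h)-V_u'(h)\big(\eta_1(t)-u\big)-Q_t\Big\}\Big\|_2\le C\sqrt n\;h^{12/13}\log^3n.
$$

*Proof.* Fix $\varepsilon>0$ with $11/12+\varepsilon<12/13$.

*Step 1: linearization.* Let $G_t=\sum_{t-T<j\le t+h}\langle\varphi_{t-j},\xi_j\rangle$. By (A.2),
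$$
Y_t=\langle\varphi_T,\zeta(t-T)\rangle+\int_{t-T}^{t+h}\langle\varphi_{t-s},dM(s)\rangle-\int_{t-T}^{t+h}\psi[\nabla\varphi_{t-s}](s)\,ds.
$$
Since $\langle\Delta p_r,\zeta\rangle=-\eta[\nabla p_r]$, the first term has $L^2$ norm at most $ChT^{-3/4}\le C$. The second differs from $G_t$ by a variable with second moment at most $C\sum_{r\ge0}(1+r)^{-5/2}$.

The third term is a difference of two integrals of $\psi[\nabla p_r]$ over ranges of $r$ within $[0,T+h]$. Cut each range at the points $2,4,8,\dots$. By (A.3) and Lemma C.3(iii), the piece at scale $2^i$ has second moment at most $C2^i\,2^{i/2}\,2^{-3i/2}=C$. Consequently,
$$
\|Y_t-G_t\|_2\le C\log(2h).
$$
By Lemma C.1 and (C.4), $\|Y_t\|_p+\|G_t\|_p\le C_ph^{1/4}$ for all $p$. Interpolation gives $\|Y_t-G_t\|_q\le Ch^\varepsilon$ for some $q>2$. By Hölder's inequality,
$$
\|Y_t^2-G_t^2\|_2\le Ch^{1/4+\varepsilon}.
$$

*Step 2: the remainder.* We have $G_t^2-Q_t=\sum_j\langle\varphi_{t-j},\xi_j\rangle^2$. Subtract from each summand its conditional mean given $\mathcal F_{j-1}$. The resulting martingale has second moment at most $C\sum_r|\varphi_r|^4$. By (C.1), the sum of the conditional means has standard deviation at most $C\sum_r|\varphi_r|_4^2$. Since $R_t:=Y_t^2-V_u(h)-Q_t$ is centered, Step 1 and (C.4) give
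$$
\|R_t\|_2\le Ch^{1/4+\varepsilon}.
$$

*Step 3: conditioning on the past.* Take $F$ from Lemma C.4 with $a=T$, and let $f=F-V_u(h)$. As $E[Q_t\mid\mathcal F_{t-T}]=0$,
$$
E[R_t\mid\mathcal F_{t-T}]=f(\eta(t-T)),\qquad\text{so}\qquad\|f\|_2\le Ch^{1/4+\varepsilon}.
$$
The variables $R_t-f(\eta(t-T))$ are orthogonal when their indices differ by at least $T+h$. Their sum over $t\le n'$ therefore has norm at most
$$
C\sqrt{nT}\,h^{1/4+\varepsilon}\le C\sqrt n\,h^{11/12+\varepsilon}.
$$

*Step 4: projection on the density.* Let $L=\lceil\sqrt{T+h}\,\log^2n\rceil$ and
$$
V_L'=\partial_uEF_L=\operatorname{Cov}(F_L,S_L)/\chi,\qquad f_0=F_L-EF_L-V_L'(\overline\eta_L-u).
$$
Then $f_0$ is the component of $F_L$ orthogonal to $1$ and $S_L$. By Lemma C.4, both $\|F-F_L\|_4$ and $|V_L'-V_u'(h)|$ are $O(n^{-10})$. Step 3, Lemma C.1 and Proposition 2.1 therefore give
$$
\|f_0\|_2\le Ch^{1/4+\varepsilon},\qquad \|f_0\|_4+|V_L'|\le C\sqrt h.
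$$
Up to an error $O(n^{-10})$ in $L^2$,
$$
f-V_u'(h)(\eta_1-u)=f_0+V_L'(\overline\eta_L-\eta_1).
$$
By Lemma C.3(i) and (ii),
$$
[f_0]_n\le Ch^{11/12+\varepsilon}\log^3n,\qquad \big[V_L'(\overline\eta_L-\eta_1)\big]_n\le Ch^{5/6}\log^2n.
$$
With (A.3) and Step 3, this proves the proposition with $\eta_1(t-T)$ in place of $\eta_1(t)$.

Undoing the shift changes two blocks of $\min(T,n')$ consecutive terms. By Proposition C.1, the cost is at most $C\sqrt h\,\min(T,n)^{3/4}\le C\sqrt n\,h^{5/6}$. $\square$

## D Additional proofs

**Proof of Lemma C.1.** The martingale $\sum_x\int H_{\lceil s\rceil}(x)\,dM_x(s)$ has quadratic variation $\sum_{j,x}H_j(x)^2q_j(x)$. In case (RC), $q_j(x)=2$. In case (SF), $q_j(x)$ is the number of jumps of particle $x$ during $(j-1,j]$, which has all moments because its compensator does. The Burkholder–Davis–Gundy, Minkowski and Hölder inequalities give the first claim.

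For the second claim we use time reversal, as in Lyons and Zheng (1988) and De Masi and Ferrari (2002). Let $\overline J$ be the average displacement of particles $1,\dots,\ell$ over $[0,t]$. Then $\overline J=I+\overline M$, where
$$
I=\frac1\ell\int_0^t\big(g(\eta_{\ell+1}(s))-g(\eta_1(s))\big)ds,\qquad \|\overline M\|_p\le C\sqrt{t/\ell}.
$$
Also $X(t)-\overline J=\eta[b](t)-\eta[b](0)$ for some $b$ with $|b|\le\sqrt\ell$.

Letting $\ell\to\infty$ with $t$ fixed shows that $X(t)$ is an $L^2$ limit of such differences. Hence displacements are functions of the gap process that change sign under time reversal. By reversibility, $(\overline J,I)$ and $(-\overline J,I)$ have the same law. Thus $\|\overline J+I\|_p=\|\overline J-I\|_p=\|\overline M\|_p$, and so $\|\overline J\|_p\le\|\overline M\|_p$. It follows that $\|X(t)\|_p\le C(\sqrt{t/\ell}+\sqrt\ell)$. Take $\ell=\lceil\sqrt t\rceil$. $\square$

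**Proof of Lemma C.2.** We may assume $\ell\ge2$. Let $\partial$ be the forward difference in case (SF) and the derivative in case (RC).

The one-site marginal $\nu$ satisfies the Poincaré inequality $\operatorname{Var}\phi\le CE(\partial\phi)^2$. In case (RC), this follows from uniform convexity (Brascamp and Lieb 1976). In case (SF), the ratio $\nu(k+1)/\nu(k)=\Phi/g(k+1)$ is nonincreasing, with limit below one. So $\nu(k)\le Cq^{k-j}\nu(j)$ for $k\ge j$ and some $q<1$. By Young's inequality,
$$
E(\phi-\phi(0))^2\le C\sum_k\Big(\sum_{j<k}q^{(k-j)/2}\sqrt{\nu(j)}\,|\partial\phi(j)|\Big)^2\le CE(\partial\phi)^2.
$$

We also have the integration by parts formula $E\,\partial\phi(\eta_y)=E[\phi(\eta_y)s_y]$. Here $s_y=g(\eta_y)/\Phi-1$ in case (SF) and $s_y=g(\eta_y)-\Phi$ in case (RC). The $s_y$ are independent and centered.

Let $G$ be a function of $S_\ell$, at first bounded with two bounded derivatives. Put $G_1(\eta_1)=E[G\mid\eta_1]$. For distinct $y,z\in\Lambda_\ell\setminus\{1\}$, two integrations by parts give
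$$
\partial^2G_1(\eta_1)=E[G\,s_ys_z\mid\eta_1].
$$
The average of $s_ys_z$ over these pairs is independent of $\eta_1$ and has $L^2$ norm at most $C/\ell$. Thus $\|\partial^2G_1\|_2\le C\|G\|_2/\ell$. Let $G_1^\perp$ be the component of $G_1$ orthogonal to affine functions. Two applications of the Poincaré inequality give
$$
\|G_1^\perp\|_2\le C\|G\|_2/\ell.
$$
By density, this holds for all square integrable functions $G$ of $S_\ell$.

Now take $G=E[f\mid S_\ell]$. As in Dembo et al. (2001), consider its Hoeffding decomposition $G=\sum_{B\subset\Lambda_\ell}G_B$. Only subsets $B\subset\Lambda_L$ contribute to $\|G\|_2^2=E[fG]$.

Among the subsets of size $k$, the proportion lying in $\Lambda_L$ is at most $(L/\ell)^k$. By symmetry and orthogonality, those with $k\ge2$ contribute at most $(L/\ell)\|f\|_2\|G\|_2$. Since $f$ is orthogonal to $1$ and $S_L$, the remaining subsets contribute
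$$
E\Big[f\sum_{x\in\Lambda_L}G_1^\perp(\eta_x)\Big]\le C\frac{\sqrt L}{\ell}\|f\|_2\|G\|_2.\qquad\square
$$

**Proof of Lemma C.3.** The argument is a version of the multiscale scheme of Gonçalves and Jara (2013) and Gonçalves et al. (2015). We may take $b$ finitely supported and work with the dynamics in a large closed interval. The bounds do not depend on the interval, and they pass to the infinite system.

Let $\mathcal E$ be the Dirichlet form, and let $\mathcal E_\Lambda$ be the part due to exchanges between neighboring gaps in $\Lambda$. If $|E[fG]|\le a\,\mathcal E(G)^{1/2}$ for all $G$, then $[f]_\tau\le a$. Indeed, $G=\int_0^\tau P_sf\,ds$ satisfies
$$
\mathcal E(G)=E[G(f-P_\tau f)]\le E[Gf]=[f]_\tau^2.
$$

The spectral gap bound in (SF) also holds in case (RC). Given $S_\ell$, the gaps in $\Lambda_\ell$ have a uniformly log-concave law on a hyperplane. The Brascamp–Lieb inequality and the discrete Poincaré inequality on $\Lambda_\ell$ bound the conditional variance of $G$ by $C\ell^2$ times the conditional mean of $\sum_x(\partial_xG-\partial_{x+1}G)^2$.

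*One scale.* Suppose $f$ depends on $\Lambda_\ell$ and $E[f\mid S_\ell]=0$. Write $f=f^-+f^+$, where $f^-=f1_{\{\overline\eta_\ell\le u+1\}}$. Both parts have zero conditional mean. The spectral gap and Cramér's bound give
$$
|E[f^-G]|\le C\ell\|f\|_2\,\mathcal E_{\Lambda_\ell}(G)^{1/2},\qquad \|f^+\|_2\le e^{-c\ell}\|f\|_4.
$$
Let $f_x$ be the translate of $f$ by $x$. Each bond lies in at most $2\ell$ translates of $\Lambda_\ell$, and translates of $f^+$ with disjoint supports are orthogonal. With $B=\ell\|f\|_2+\sqrt\tau e^{-c\ell}\|f\|_4$, the Cauchy–Schwarz inequality therefore gives
$$
[f]_\tau\le CB,\qquad \Big[\sum_xb(x)f_x\Big]_\tau\le C\sqrt\ell\,|b|\,B. \tag{D.1}
$$

*Many scales.* Let $\log^2\tau\le\ell_0<\dots<\ell_J$, and let $f$ depend on $\Lambda_{\ell_0}$. Write
$$
f=\big(f-E[f\mid S_{\ell_0}]\big)+\sum_{j=1}^J\big(E[f\mid S_{\ell_{j-1}}]-E[f\mid S_{\ell_j}]\big)+E[f\mid S_{\ell_J}].
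$$
By independence of the gaps, the $j$th bracket, $0\le j\le J$, has zero conditional mean given $S_{\ell_j}$. So (D.1) applies to it. The exponential terms, even when multiplied by $\sqrt{\ell_j}$, add up to at most $C\tau^{-10}\|f\|_4$. For the last term we use $[\,\cdot\,]_\tau\le\sqrt\tau\|\cdot\|_2$.

For (i), take $\ell_j=2^jL$, and let $J$ be the first index with $\ell_J\ge\sqrt\tau$. By Lemma C.2, each of the $O(\log\tau)$ terms contributes at most $CL\|f\|_2$.

For (ii), take $f=\eta_1$, $\ell_0=\lceil\log^2\tau\rceil$ and $\ell_j=\min(2^j\ell_0,L)$, stopping at $\ell_J=L$. Here $E[f\mid S_\ell]=\overline\eta_\ell$, so the brackets add up to $\eta_1-\overline\eta_L$. The first contributes at most $C\ell_0$, and the $j$th at most $C\sqrt{\ell_j}$.

For (iii), the second bound follows from (i) applied to $\psi_0$, and the triangle inequality. For the first, take $f=\psi_0$, $\ell_j=2^j\lceil\log^2\tau\rceil$ and $J$ as in (i). Lemma C.2 gives $\|E[\psi_0\mid S_\ell]\|_2\le C/\ell$. By the second inequality in (D.1), and orthogonality of disjointly supported translates for the last term,
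$$
\big[\psi[b]\big]_\tau\le C|b|\Big(\ell_0^{3/2}+\sum_{j=1}^J\ell_j^{1/2}+\sqrt{\tau/\ell_J}\Big)\le C\tau^{1/4}|b|.\qquad\square
$$

**Proof of Lemma C.4.** Consider a walk $\mathcal W$ started at $y$ that steps left and right at equal, predictable and uniformly bounded rates. The processes $\exp\{\pm(\mathcal W_s-y)/\sqrt t-Cs/t\}$ are supermartingales. Hence the walk visits $\{0,1\}$ by time $t$ with probability at most $Ce^{-|y|/\sqrt t}$.

Couple the systems started from $\eta$ and from $\eta1_{\Lambda_L}$. Let $Y$ and $\widetilde Y$ be their tracer displacements over $[a,a+h]$.

In case (SF), use the basic monotone coupling and label the excess units. At a site with $i$ common units and $j\ge1$ excess units, each excess unit jumps to either side at rate $(g(i+j)-g(i))/j$. It therefore performs a walk of the above kind. The tracer's displacement is the net flow of units from site $1$ to site $0$. So $|Y-\widetilde Y|$ is at most the number of excess units that visit $\{0,1\}$ by time $t$.

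In case (RC), use the same Brownian motions for both systems. The difference $\vartheta$ of the gaps solves $\partial_s\vartheta=\Delta(r\vartheta)$, where $r_x(s)$ is a difference quotient of $g$ and so is positive and bounded. Given the two paths, this is the forward equation of a walk of the above kind. Moreover, $Y-\widetilde Y=\int_a^{a+h}(r_1\vartheta_1-r_0\vartheta_0)\,ds$ is the associated flow from $1$ to $0$. By linearity,
$$
|Y-\widetilde Y|\le C\sum_{y\notin\Lambda_L}|\eta_y|e^{-|y|/\sqrt t}.
$$

In both cases, Minkowski's inequality, applied first conditionally on $\eta$, gives $\|Y-\widetilde Y\|_8\le C\sqrt t\,e^{-cL/\sqrt t}$. Since $\|Y\|_8\le Ch^{1/4}$ and $\|F-F_L\|_4\le\|Y^2-\widetilde Y^2\|_4$, the first bound follows.

The laws of the gaps in $\Lambda_L$ form an exponential family with statistic $S_L$. The $i$th derivative in $\lambda$ of the likelihood ratio is a linear combination of products of powers of $S_L-ES_L$ and cumulants of $S_L$ of order at least two, of total order $i$. Its $L^2$ norm is thus at most $C_iL^{i/2}$. By the chain rule, $|\partial_u^iEf|\le C_iL^{i/2}\|f\|_2$ for any function $f$ of these gaps that does not depend on $u$ and has locally bounded $L^2(\nu_u)$ norm. This gives the second bound.

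By stationarity, $EF=V_u(h)$ for every $u$. Therefore
$$
V_u(h)-EF_L=\sum_{j\ge0}E\big(F_{2^{j+1}L}-F_{2^jL}\big).
$$
The $i$th derivative of the $j$th term is at most $C_i(2^jL)^{i/2}te^{-c2^jL/\sqrt t}$, locally uniformly in $u$. Summing over $j$ proves smoothness and the third bound. $\square$

**Proof of Lemma C.5.** Put $H_j=\beta_j+\sum_iA_{ji}\xi_i$ and $\varrho_j=|\beta_j|^2+\sum_i\|A_{ji}\|_{HS}^2$. The variables $\langle H_j,\xi_j\rangle$ are martingale differences. Two applications of Lemma C.1 give the Lyapunov condition
$$
\sum_jE\langle H_j,\xi_j\rangle^4\le C\sum_j\varrho_j^2\to0.
$$
By the martingale central limit theorem (Hall and Heyde 1980, Chapter 3), both assertions follow once we show that
$$
\sum_{j,x}H_j(x)^2c_j(x)\to s^2\quad\text{in }L^1. \tag{D.2}
$$

We begin with an averaging bound. For arbitrary random variables $a_j(x)$ and $K\in\mathbb N$,
$$
E\Big|\sum_{j,x}a_j(x)\big(c_j(x)-2\sigma\big)\Big|\le CK\sum_{j,x}\|\nabla a_j(x)\|_2+\frac C{\sqrt K}\sum_{j,x}\|a_j(x)\|_2. \tag{D.3}
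$$
To see this, replace $a_j$ by its moving average over $K$ sites, which costs the first term. Then transfer the averaging to $c_j-2\sigma$, and use the Cauchy–Schwarz inequality and (C.1).

Take $a_j(x)=H_j(x)^2$. By Lemma C.1, $\sum_{j,x}\|H_j(x)\|_4^2\le C$ and
$$
\sum_{j,x}\|\nabla H_j(x)\|_4^2\le C\big(|\nabla\beta|^2+\|\nabla A\|_{HS}^2\big)\to0.
$$
So the first sum on the right of (D.3) tends to zero, and the second is bounded. Letting $n\to\infty$ and then $K\to\infty$, we may replace $c_j(x)$ by $2\sigma$ in (D.2).

With $B=A^*A$,
$$
\sum_j|H_j|^2=|\beta|^2+2\sum_i\langle(A^*\beta)_i,\xi_i\rangle+2\sum_{i'<i}\langle B_{ii'}\xi_{i'},\xi_i\rangle+\sum_i\langle B_{ii}\xi_i,\xi_i\rangle.
$$
By Lemma C.1, the second term has $L^2$ norm at most $C\|A\|_{op}|\beta|$. The third has norm at most $C\|B\|_{HS}\le C\|A\|_{op}\|A\|_{HS}$. Both tend to zero.

For the last term, diagonalizing the positive operator $B_{ii}$ shows that $\|\langle B_{ii}\xi_i,\xi_i\rangle\|_2\le C\operatorname{tr}B_{ii}$. We have $\operatorname{tr}B_{ii}=\sum_j\|A_{ji}\|_{HS}^2$, so $\sum_i(\operatorname{tr}B_{ii})^2\to0$ by (C.2). By orthogonality of martingale differences, the last term may thus be replaced by the sum of its conditional means, $\sum_{i,x}B_{ii}(x,x)c_i(x)$.

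Now $B_{ii}(x,x)$ is the squared norm of column $(i,x)$ of $A$. Therefore
$$
\sum_{i,x}B_{ii}(x,x)=\|A\|_{HS}^2,\qquad \sum_{i,x}\big|B_{ii}(x,x)-B_{ii}(x-1,x-1)\big|\le2\|A\|_{HS}\|\nabla A^*\|_{HS}\to0.
$$
Applying (D.3) once more, we find that $\sum_j|H_j|^2-|\beta|^2-2\sigma\|A\|_{HS}^2\to0$ in $L^1$. This proves (D.2). $\square$

## References

Andjel, E. D. (1982), 'Invariant measures for the zero range process', *Ann. Probab.* **10**, 525–547.

Arratia, R. (1983), 'The motion of a tagged particle in the simple symmetric exclusion system on $\mathbb Z$', *Ann. Probab.* **11**, 362–373.

Brascamp, H. J. and Lieb, E. H. (1976), 'On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation', *J. Funct. Anal.* **22**, 366–389.

De Masi, A. and Ferrari, P. A. (2002), 'Flux fluctuations in the one dimensional nearest neighbors symmetric simple exclusion process', *J. Stat. Phys.* **107**, 677–683.

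Dembo, A., Kagan, A. and Shepp, L. A. (2001), 'Remarks on the maximum correlation coefficient', *Bernoulli* **7**, 343–350.

Deng, W. and Barkai, E. (2009), 'Ergodic properties of fractional Brownian-Langevin motion', *Phys. Rev. E* **79**, 011112.

Didier, G. and Zhang, K. (2017), 'The asymptotic distribution of the pathwise mean squared displacement in single particle tracking experiments', *J. Time Ser. Anal.* **38**, 395–416. arXiv:1507.06567.

Gonçalves, P. and Jara, M. (2013), 'Scaling limits of additive functionals of interacting particle systems', *Comm. Pure Appl. Math.* **66**, 649–677.

Gonçalves, P., Jara, M. and Sethuraman, S. (2015), 'A stochastic Burgers equation from a class of microscopic interactions', *Ann. Probab.* **43**, 286–338.

Gu, C., Yang, L. and Zhao, L. (2026), 'Scaling limit of additive functionals for reversible non-gradient exclusion process: critical cases', arXiv:2606.13442.

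Hall, P. and Heyde, C. C. (1980), *Martingale Limit Theory and Its Application*, Academic Press.

Harris, T. E. (1965), 'Diffusion with "collisions" between particles', *J. Appl. Probab.* **2**, 323–338.

Kipnis, C. (1987), 'Fluctuations des temps d'occupation d'un site dans l'exclusion simple symétrique', *Ann. Inst. H. Poincaré Probab. Statist.* **23**, 21–35.

Kipnis, C. and Varadhan, S. R. S. (1986), 'Central limit theorem for additive functionals of reversible Markov processes and applications to simple exclusions', *Comm. Math. Phys.* **104**, 1–19.

Kollmann, M. (2003), 'Single-file diffusion of atomic and colloidal systems: asymptotic laws', *Phys. Rev. Lett.* **90**, 180602.

Krapivsky, P. L., Mallick, K. and Sadhu, T. (2015), 'Dynamical properties of single-file diffusion', *J. Stat. Mech.*, P09007.

Landim, C., Sethuraman, S. and Varadhan, S. R. S. (1996), 'Spectral gap for zero-range dynamics', *Ann. Probab.* **24**, 1871–1902.

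Leibovich, N. and Barkai, E. (2013), 'Everlasting effect of initial conditions on single-file diffusion', *Phys. Rev. E* **88**, 032107.

Lizana, L., Ambjörnsson, T., Taloni, A., Barkai, E. and Lomholt, M. A. (2010), 'Foundation of fractional Langevin equation: harmonization of a many-body problem', *Phys. Rev. E* **81**, 051118.

Lyons, T. J. and Zheng, W. (1988), 'A crossing estimate for the canonical process on a Dirichlet space and a tightness result', *Astérisque* **157–158**, 249–271.

Morris, B. (2006), 'Spectral gap for the zero range process with constant rate', *Ann. Probab.* **34**, 1645–1664.

Peligrad, M. and Sethuraman, S. (2008), 'On fractional Brownian motion limits in one dimensional nearest-neighbor symmetric simple exclusion', *ALEA* **4**, 245–255.

Quastel, J., Jankowski, H. and Sheriff, J. (2002), 'Central limit theorem for zero-range processes', *Methods Appl. Anal.* **9**, 393–406.

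Sadhu, T. and Derrida, B. (2015), 'Large deviation function of a tracer position in single file diffusion', *J. Stat. Mech.*, P09008.

Uneyama, T., Miyaguchi, T. and Akimoto, T. (2015), 'Fluctuation analysis of time-averaged mean-square displacement for the Langevin equation with time-dependent and fluctuating diffusivity', *Phys. Rev. E* **92**, 032140.

Zhang, K., Crizer, K. P. R., Schoenfisch, M. H., Hill, D. B. and Didier, G. (2018), 'Fluid heterogeneity detection based on the asymptotic distribution of the time-averaged mean squared displacement in single particle tracking experiments', arXiv:1805.06295.
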